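# Finite Convergence of the Proximal Method for DC Functions Can Take Triply Exponential Time on a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the exact proximal method for DC functions is used to maximize a smooth convex function over a polytope, with step sizes bounded away from zero, it stops after finitely many iterations. We show that this number can be triply exponential in the dimension. For $n=4m+27$ we construct a convex quartic, with binary length polynomial in $n$, on which the method makes more than $2^{2^{2^m}}$ iterations over the standard simplex of $\mathbb R^n$. This holds for all such step sizes not exceeding one and for an open set of initial points, from which DCA finds a global maximizer in one iteration. The bound also holds for a cubic that is convex on a suitable simplex, and for a convex quartic from most initial points of a suitable box. For quadratics with rational data and a constant step, we give a doubly exponential upper bound.

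*Mathematics subject classification:* 65K10, 90C26, 90C60.
*Key words:* DC minimization, Convex maximization, Proximal mappings, Finite convergence, Lower bounds.

## 1. Introduction

A proximal method for DC functions (PMDC) was proposed by Sun, Sampaio and Candido [12] and analyzed, in exact and approximate form, by Moudafi and Maingé [7]. The main example in [7] is convex maximization. For this problem the authors observe that convergence is finite on polyhedral sets, and they report experiments on a square in which PMDC needs fewer iterations than the algorithm DCA [9]. The aim of this paper is to see how far finite convergence can be made quantitative. We show that any bound valid for convex quartics must be at least triply exponential. This is so even on a simplex, where the problem is solved by inspecting $n+1$ vertices.

Convergence results for first-order convex maximization can be found in Journée et al. [6] and in Felzenszwalb and Lee [5]. The closest lower bounds known to us are singly exponential. Bach et al. [2] prove one for the active-set method in convex quadratic maximization, on polytopes with exponentially many vertices. Šíma and Orponen [10, 11] construct exponential transients in symmetric neural networks. Du et al. [4] show that gradient descent can spend exponential time near a chain of saddle points. For a different dynamics, fictitious play in potential games, Anagnostides et al. [1] obtain a doubly exponential bound.

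We consider the problem

$$\min_{x\in\mathbb R^n}\ \{\delta_C(x)-h(x)\},\tag{1.1}$$

where $\delta_C$ is the indicator function of a polytope $C$, and $h$ is continuously differentiable on $\mathbb R^n$ and convex on $C$. The standard simplex is $\Delta=\{x\ge0:\ \sum_jx_j\le1\}$.

In [4], a long stay near one saddle point contracts the iterates towards the stable manifold of the next one. This mechanism is not available for (1.1): by convexity, a gradient ascent step within a face of $C$ never decreases distances. We use the projection instead. The iterates follow an almost straight line, around which they wind exponentially many times. During each turn the projection erases two small coordinates, one after the other, and each is refilled by an amount of the order of at most the square of their sum. The iterates thus arrive at a positive, but triply exponentially small, distance from a degenerate critical point, which they must then leave.

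Two familiar ideas enter the construction. Rapidly decreasing weights make a symmetric interaction act in one direction, as in [10, 11]. Repeated squaring produces numbers of exponential length, as in Khachiyan's example in semidefinite programming (see [8]).

## 2. Finite Convergence of the Proximal Method

### 2.1 A Triply Exponential Lower Bound

For problem (1.1), the exact method of [7, 12] reads as follows.

**Algorithm (PMDC).**

Step 1: Choose $x_0\in C$ and step sizes $c_k\ge c>0$. Set $k=0$.

Step 2: Compute $x_{k+1}=proj_C\big(x_k+c_k\nabla h(x_k)\big)$.

Step 3: Stop if $x_{k+1}=x_k$. Otherwise replace $k$ by $k+1$ and return to Step 2.

Finite convergence is stated in [7] without proof. We include the short argument, which is of the kind used for the identification of active constraints [3].

**Proposition 2.1.** *PMDC stops after finitely many iterations.*

*Proof.* Put $n_k=\nabla h(x_k)+c_k^{-1}(x_k-x_{k+1})$. This vector lies in the normal cone $N_C(x_{k+1})$, and convexity gives

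$$h(x_{k+1})\ge h(x_k)+c_k^{-1}\|x_{k+1}-x_k\|^2.\tag{2.1}$$

Hence $c_k^{-1}\|x_{k+1}-x_k\|\to0$. Take a subsequence along which $x_k\to\bar x$ and $N_C(x_{k+1})$ is constant. Along it $n_k\to\nabla h(\bar x)$, so $\nabla h(\bar x)\in N_C(x_{k+1})$. Therefore

$$h(x_{k+1})\ge h(\bar x)+\langle\nabla h(\bar x),x_{k+1}-\bar x\rangle\ge h(\bar x).$$

The nondecreasing sequence $(h(x_k))$ thus attains its limit, and (2.1) shows that the method stops. ∎

Our main result is the following.

**Theorem 2.1.** *Let $m\ge1$, $n=4m+27$ and $N=2^{2^{2^m}}$. There are a simplex $\Delta'\subset\Delta$, a set $\Omega\subset\Delta'$ with nonempty interior, and polynomials $h_3,h_4$ of degrees $3$ and $4$ with the following properties.*

*(i) $h_4$ is convex on $\mathbb R^n$ and $h_3$ is convex on $\Delta'$. Both have $O(n)$ monomials. Their coefficients, the coordinates of the vertices of $\Delta'$ and those of some point of $\Omega$ are rationals of $O(n^3)$ bits.*

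*(ii) Let $h=h_4$ and let $C$ be any polytope with $\Delta'\subset C\subset\mathbb R^n_+$, for instance $\Delta$ or $[0,1]^n$. Alternatively, let $h=h_3$ and $C=\Delta'$. Then, for every $x_0\in\Omega$, every $c>0$ and all $c_k\in[c,1]$, PMDC satisfies $x_{k+1}\ne x_k$ and $|h(x_k)|\le1$ for $0\le k\le N$.*

We first define the polynomials, and then describe the iterates in a lemma.

**Parameters and coordinates.** Put

$$J=2^m,\quad M=2m+11,\quad R=4^M,\quad \delta=2^{-2M^2},\quad \rho=\delta^4,\quad p_j=2^j-1,\quad \kappa_j=p_j/p_M .$$

Let $T$ be the integer nearest to $2\pi J$, and let $\bar U=1000T+5$. Then $n=2M+5$, $T+1\le 8J$ and $n(\bar U+2)\le R$.

We identify $\mathbb R^2$ with $\mathbb C$, keep the real inner product, and write $e=1+i$. Scaled coordinates $V=(U,X_1,\dots,X_M,Q,Y)$ are defined by

$$x=(\rho U,\ \rho^2X_1,\ \dots,\ \rho^{M+1}X_M,\ \rho^{M+2}Q,\ \rho^{M+3}Y).$$

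Here $U\in\mathbb R$, while $X_j$, $Q=(Q_+,Q_-)$ and $Y=(Y_+,Y_-)$ lie in $\mathbb R^2$. The blocks are numbered $0,\dots,M+2$. We call $Q_\pm$ the *gates* and $Y_\pm$ the *registers*, and set

$$\sigma=Y_++Y_-,\qquad A_0=1,\qquad A_j=X_j-Ue\ \ (1\le j\le M),\qquad A_{M+1}=Q,\qquad A_{M+2}=Y.$$

Let $\Delta'$ be the set where the scaled coordinates are nonnegative and have sum at most $R$. Since $\rho R\le1$, we have $\Delta'\subset\Delta$. Let $\Omega$ be given by

$$|U-\bar U|\le\delta,\quad |X_j-\bar Ue-1|\le\delta\ \ (1\le j\le M),\quad 0<Y_\pm\le\delta,\quad 0\le Q_\pm\le\sigma^2 .$$

This set has nonempty interior and is contained in

$$D=\{V\in\Delta':\ |A_j|\le3\ (1\le j\le M),\ Q_\pm\le1,\ \sigma\le1\}.$$

**The polynomials.** For $d\in\{3,4\}$ let $h_d=\rho^3F$, where

$$F=-1000\Big(U+\sum_{j=1}^M\rho^{2j}\langle e,X_j\rangle\Big)+\sum_{j=1}^{M+2}\rho^{2j-1}\Phi_j(A_{j-1},\rho A_j)+\rho^{2M+4}\frac{\sigma^d}{d}.\tag{2.2}$$

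For $a,b\in\mathbb R^2$ and $1\le j\le M$,

$$\Phi_j(a,b)=\kappa_j\langle b,ia^2\rangle+\begin{cases}(1+|a|^2+|b|^2)^2,&d=4,\\ 4R(|a|^2+|b|^2),&d=3.\end{cases}$$

The last two functions are

$$\Phi_{M+1}(a,b)=|a|^2+|b|^2+(b_+-b_-)\operatorname{Im}a-\tfrac78(b_++b_-),$$

$$\Phi_{M+2}(a,b)=\psi(a_+,b_+)+\psi(a_-,b_-),$$

where, for real $q$ and $y$,

$$\psi(q,y)=-q^2y+\begin{cases}q^2+(q^2+y^2)^2,&d=4,\\ 4Rq^2+qy^2+y^3,&d=3.\end{cases}$$

**The iteration.** Define the *force* on block $j$ as $\rho^{-2j}$ times the gradient of $F$ with respect to that scaled block. Let $G$ be the vector of all forces. In scaled coordinates, the step $x\mapsto proj_{\mathbb R^n_+}(x+c_k\nabla h_d(x))$ is

$$V_{k+1}=\max\{V_k+s_kG_k,\,0\},\qquad s_k=\rho c_k,\tag{2.3}$$

where the maximum is taken coordinatewise. We call $\tau_k=\sum_{l<k}s_l$ the *time* of the $k$-th iterate.

The sum containing the $\Phi_j$ in (2.2) contributes

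$$\nabla_b\Phi_j(A_{j-1},\rho A_j)+\rho\nabla_a\Phi_{j+1}(A_j,\rho A_{j+1})\tag{2.4}$$

to the force on block $j\ge1$. The second term is absent for $j=M+2$. On $D$, and for $j\le M+1$, expression (2.4) differs from $\nabla_b\Phi_j(A_{j-1},0)$ by at most $60R\rho$. The contribution of the same sum to the force on $U$ is at most $15\sum_{j\ge1}\rho^{2j}$ in absolute value. Hence the following estimates hold on $D$, even with $\delta/2$ in place of $\delta$:

$$|G_U+1000|\le\delta,\qquad |G_{X_j}+1000e-i\kappa_jA_{j-1}^2|\le\delta,\qquad \big|G_{Q_\pm}\mp\operatorname{Im}A_M+\tfrac78\big|\le\delta.\tag{2.5}$$

The force on a register is exactly $\partial_y\psi(Q_\pm,\rho Y_\pm)+\sigma^{d-1}$. Here $\partial_y\psi$ equals $-q^2+4y(q^2+y^2)$ for $d=4$ and $-q^2+2qy+3y^2$ for $d=3$. Whenever $Q,Y\ge0$ and $\sigma\le1$, it follows that

$$\sigma^3-Q_\pm^2\ \le\ G_{Y_\pm}\ \le\ 2\sigma^2-\tfrac12Q_\pm^2.\tag{2.6}$$

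It is essential that (2.6) contains no additive error.

**Lemma 2.1.** *Let $V_0\in\Omega$, $0<s_k\le\rho$ and $\tau_k\to\infty$. Let $(V_k)$ follow (2.3), with any vectors $G_k$ that satisfy (2.5) and (2.6) whenever $V_k\in D$. Then, for every $k$ with $\tau_k\le N$:*

*(a) $V_k\in D$, $0<\sigma_k\le4\delta$, and some register strictly increases at step $k$;*

*(b) if $\tau_k\ge T$, then $\sigma_k\le\delta/N$;*

*(c) if $\tau_k\ge T+2$, then all coordinates other than the registers vanish.*

*Proof.* Each estimate below for $V_{k+1}$ uses only that $V_0,\dots,V_k\in D$, and together the estimates give $V_{k+1}\in D$. They are therefore justified by induction on $k$. On $D$ the forces on $U$ and on the coordinates of the $X_j$ lie in $[-1010,-990]$. These coordinates thus never increase, so the sum of all coordinates stays below $n(\bar U+2)\le R$.

Let $k_*$ be the first index with $\tau_k\ge T$. Parts 1–3 concern $k\le k_*$.

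*1. The rotation.* Put $a_j(t)=(1+it/p_M)^{p_j}$. Since $p_j-1=2p_{j-1}$,

$$a_0=1,\qquad a_j(0)=1,\qquad a_j'=i\kappa_ja_{j-1}^2 .$$

For $0\le t\le T+1$ we have $t^2/(2p_M)\le1/63$. Using $|\log(1+is)-is|\le s^2/2$ for real $s$, we obtain

$$|a_j(t)|\le1.02,\qquad |a_j''(t)|\le1.02,\qquad |a_M(t)-\exp(it)|\le0.02 .$$

By (2.5), $|U_k-\bar U+1000\tau_k|\le(T+2)\delta$, so $U_k\ge4$. The coordinates of the $X_j$ are then at least $1$, and the maximum in (2.3) does not act on these blocks. Consequently

$$|A_{j,k+1}-A_{j,k}-s_k\,i\kappa_jA_{j-1,k}^2|\le3\delta s_k\qquad(k<k_*).$$

Let $E_j$ be the largest value of $|A_{j,k}-a_j(\tau_k)|$ up to the current index. Then $E_0=0$ and

$$E_j\le3\delta+(T+1)(5E_{j-1}+3\delta+\rho)\le5(T+1)(E_{j-1}+\delta).$$

Thus $E_j+\delta\le2^M(E_{j-1}+\delta)$, and $E_j\le2^{M^2}\delta<0.01$ for $j\le M$. We conclude that

$$|A_{j,k}|\le1.03\quad(1\le j\le M),\qquad |\operatorname{Im}A_{M,k}-\sin\tau_k|\le0.03.\tag{2.7}$$

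*2. The gates.* While $\tau_k<1/2$, the forces on both gates are at most $-1/4$. The inequalities $Q_\pm\le\sigma^2$ persist during this time, because they make both registers increase by (2.6). Both gates vanish at the first iterate with $\tau_k\ge1/2$.

Put $t_l=\pi/2+l\pi$. Assign $t_l$ to $Q_+$ if $l$ is even and to $Q_-$ if $l$ is odd. With $\varphi=\tau_k-t_l$, (2.5) and (2.7) show that the force on the gate assigned to $t_l$ lies in

$$\big[\cos\varphi-\tfrac{15}{16},\ \cos\varphi-\tfrac{13}{16}\big].$$

It is negative unless $|\varphi|<2/3$ modulo $2\pi$. The steps starting at $|\varphi|<2/3$ raise the gate by at most $\frac3{16}(\frac43+\rho)<0.3$. The steps starting at $\varphi\in[\pi/2,2)$ bring it back to zero, since $\frac{13}{16}(2-\frac\pi2-\rho)>0.3$.

So each gate is at most $0.3$. After time $1/2$ it can be positive only in the intervals $(t_l-\frac23,t_l+2)$ assigned to it. These intervals are pairwise disjoint, so at every such iterate at least one gate is exactly zero. By (2.6), the corresponding register strictly increases, and $\sigma$ stays positive.

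For $|\varphi|\le1/4$ the force on the gate is at least $1/32$. Therefore the gate assigned to $t_l$ satisfies

$$Q_\pm\ge1/160\qquad\text{when }\tau_k\in[t_l,t_l+\tfrac14].\tag{2.8}$$

*3. The registers.* By (2.6), $\sigma_{k+1}\le\sigma_k+4s_k\sigma_k^2$, and hence

$$1/\sigma_{k+1}\ge1/\sigma_k-4s_k.\tag{2.9}$$

As $\sigma_0\le2\delta$, this gives $\sigma_k\le4\delta$ for $k\le k_*$. In the situation of (2.8), the force on the corresponding register is then at most $-10^{-5}$. The steps concerned have total length at least $1/5$, so that register reaches zero.

For $0\le l<J$ let $k_l$ be the first index with $\tau_k\ge2\pi l$, and put $k_J=k_*$. The period from $k_l$ to $k_{l+1}$ lasts less than $7$. By (2.9), $\sigma\le2\sigma_{k_l}$ throughout it. The period contains the intervals (2.8) for $t_{2l}$ and $t_{2l+1}$, so each register vanishes at some iterate in it. From then until the end of the period, that register gains at most $7\cdot2(2\sigma_{k_l})^2$. Hence

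$$\sigma_{k_{l+1}}\le112\,\sigma_{k_l}^2 .$$

Since $N=2^{2^J}$ and $224\delta\le2^{-8}$, we obtain

$$0<\sigma_{k_*}\le2\delta\,(224\delta)^{2^J-1}\le\frac{\delta}{32N}.\tag{2.10}$$

*4. The end of the rotation.* At $k_*$, both $U$ and the coordinates of the $X_j$ are at most $7$. Also $|\operatorname{Im}A_M|\le0.54$, because $|T-2\pi J|\le1/2$. Since the forces on these coordinates are at most $-990$, they all reach zero within a further time $0.008$ and remain there.

The map $r\mapsto\max\{r,0\}$ is nonexpansive. So at step $k$ the absolute value of each real coordinate of $A_j=X_j-Ue$ grows by at most $10s_k$. It follows that $|A_j|\le1.2$ and $|\operatorname{Im}A_M|\le0.62$ during this short time. Afterwards $A_1=\dots=A_M=0$.

From $k_*$ on, the forces on both gates are therefore at most $-1/4$. A gate that is zero at $k_*$ stays zero, so its register keeps increasing. The other gate vanishes by time $T+2$.

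Finally, (2.9) remains valid. Together with (2.10) it gives $1/\sigma_k\ge32N/\delta-4\tau_k\ge N/\delta$ for $k\ge k_*$ and $\tau_k\le N$. This completes the induction and proves (a)–(c). ∎

*Proof of Theorem 2.1.* (i) Each $\Phi_j$ in (2.2) involves at most five real variables, and all powers of $\rho$ have exponents $O(M)$. This gives the assertions on size.

The arguments of the $\Phi_j$ are affine in $x$, so it suffices to check convexity term by term. The quadratic $\Phi_{M+1}$ is convex because $|(b_+-b_-)\operatorname{Im}a|\le|a|^2+|b|^2$. The term $\sigma^d$ is convex on the required set.

The second derivative of $\langle b,ia^2\rangle$ in a unit direction $(\alpha,\beta)$ is $4\langle\beta,ia\alpha\rangle+2\langle b,i\alpha^2\rangle$. Its absolute value is at most $2(|a|+|b|)$. For $d=4$, the other term of $\Phi_j$ has Hessian at least $4(1+|a|^2+|b|^2)I$, which dominates this bound everywhere. For $d=3$ its Hessian is $8RI$, which suffices because $|a|,|b|\le2R$ on $\Delta'$.

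For $d=4$, with $r^2=q^2+y^2$,

$$\nabla^2\psi\succeq\begin{pmatrix}2-2y+4r^2&-2q\\-2q&4r^2\end{pmatrix}\succeq\begin{pmatrix}1&-2q\\-2q&4q^2\end{pmatrix}\succeq0 .$$

For $d=3$ and $q,y\in[0,R]$ we have $\psi_{qq}\ge6R$, $\psi_{yy}\ge2(q+y)$ and $\psi_{qy}^2\le4R(q+y)$. So $\nabla^2\psi\succeq0$ again.

(ii) Apply Lemma 2.1 to (2.3). Since $\tau_{N+1}\le\rho(N+1)\le N$, the iterates up to index $N+1$ lie in $D\subset C$. A projection onto $\mathbb R^n_+$ that belongs to $C$ is also the projection onto $C$. These points are therefore the iterates of PMDC, and (a) gives $x_{k+1}\ne x_k$. On $D$ we have $|F|\le1000R+1$, so $|h(x_k)|\le1$. ∎

**Remark 2.1.** Polynomially growing steps do not remove the phenomenon. The bound $s_k\le\rho$ is needed only until time $T+2$, since (2.9) holds for steps of any length. Let $c_k=(k+1)^r$ for a fixed integer $r\ge1$. Put $L=(r+1)(T+2)/\rho$ and replace $h_4$ by $L^{-r}h_4$. Then $s_k\le\rho$ for $k<L$, and $\tau_L\ge T+2$. As $\tau_k\le k^{r+1}$, the method makes at least $N^{1/(r+1)}-1$ iterations.

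**Remark 2.2.** Take $h=h_4$ and $C=\Delta$. The origin is a fixed point of PMDC. It is not a local maximizer, since $h_4$ increases along the register axes. When $T+2\le\tau_k\le N$, all entries of $x_k$ and of $\nabla h_4(x_k)$ are at most $1/N$. Hence $x_{k+1}=0$ satisfies the approximate variational inequality of [7],

$$\langle c_k^{-1}(x_k-x_{k+1})+\nabla h_4(x_k),\,u-x_{k+1}\rangle\le\varepsilon_k\qquad\forall u\in\Delta,$$

with $\varepsilon_k=(1+c^{-1})/N$. A single error of this size can thus make the approximate method stop at a point that is not a local solution.

### 2.2 The Quadratic Case

For rational data and a constant step, three is the least degree for which a bound as in Theorem 2.1 is possible.

**Proposition 2.2.** *Let $h$ be a convex quadratic, let $C$ be a polytope given by linear inequalities, and let $c_k=c$. Suppose that $h$, $C$, $x_0$ and $c$ are rational, of total binary length $B$. Then PMDC stops within $2^{2^{O(B)}}$ iterations.*

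*Proof.* We write $\Gamma$ for a quantity of size $2^{B^{O(1)}}$, which may be enlarged finitely many times.

For a nonempty face $E$ of $C$, let $h_E$ be the restriction of $h$ to its affine hull, and let $v_E=\inf h_E$. The finite values $v_E$ form a set $W$ of at most $2^B$ rationals, each with denominator at most $\Gamma$. Put

$$\omega(a)=\min\big(\{1\}\cup\{a-v:\ v\in W,\ v\le a\}\big).$$

We use the standard bounds of rational linear algebra. If $v_E=-\infty$, the component of $\nabla h_E$ in the kernel of its Hessian is a constant vector of norm at least $1/\Gamma$. Otherwise $\|\nabla h_E(x)\|^2\ge(h(x)-v_E)/\Gamma$, because the nonzero eigenvalues of that Hessian are at least $1/\Gamma$. In both cases,

$$\|\nabla h_E(x)\|^2\ge\omega(h(x))/\Gamma\qquad(x\in E).$$

Let $E$ be the face containing $x_{k+1}$ in its relative interior. Then $x_{k+1}$ is the projection of $x_k+c\nabla h(x_k)$ onto the affine hull of $E$. So $\|\nabla h_E(x_{k+1})\|\le\Gamma\|x_{k+1}-x_k\|$. With $a_k=h(x_k)$, (2.1) gives

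$$a_{k+1}-a_k\ge\omega(a_{k+1})/\Gamma.\tag{2.11}$$

Each step applies a rational affine map of length polynomial in $B$. Hence $a_k$ has denominator at most $\Gamma^{k+1}$, and $\omega(a_k)\ge\Gamma^{-(k+1)}$ whenever $a_k\notin W$.

Until the method stops, $(a_k)$ strictly increases, so it meets each point of $W$ at most once. Suppose that $a_k$ lies in a component of $\mathbb R\setminus W$. While the sequence stays there, (2.11) multiplies $\omega$ by at least $1+1/\Gamma$ at each step until $\omega=1$. After that, the value increases by at least $1/\Gamma$ per step.

Since $|h|\le\Gamma$ on $C$, the method stops or leaves this component within $\Gamma(k+1)$ steps. There are at most $2^B+1$ components, so the total is at most $\Gamma^{2^B+1}=2^{2^{O(B)}}$. ∎

### 2.3 Comparison with DCA and Choice of the Initial Point

For the decomposition (1.1), DCA takes for $x_{k+1}$ a maximizer of $\langle\nabla h(x_k),\cdot\rangle$ over $C$. We let it choose a vertex and stop when $h$ no longer increases. On a simplex it then visits at most $n+1$ vertices, whatever the convex function $h$. On our example one step is enough.

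**Proposition 2.3.** *Let $h=h_4$, $C=\Delta$ and $x_0\in\Omega$. The first iterate of DCA is a global maximizer, and $\max_\Delta h_4\ge2^n$.*

*Proof.* By (2.5) and (2.6), the two register entries of $\nabla h_4(x_0)$ are positive and all other entries are negative. So DCA moves to one of the two vertices on the register axes. At these vertices $F$ takes the same value, which is at least $\frac14\rho^{-2M-8}$.

On $\Delta$, both arguments of $\Phi_j$ have norm at most $2\rho^{-j}$, so $\Phi_j\le100\rho^{-4j}$. At every other vertex $\sigma=0$, and (2.2) gives $F\le200\rho^{-2M-5}$, which is smaller. Since a convex function attains its maximum at a vertex, both assertions follow. ∎

By contrast, PMDC keeps $|h_4(x_k)|\le1$ for $N$ iterations. Moreover, the derivative of $h_4$ along a register axis is zero at the origin and exceeds $1$ at the vertex. The Lipschitz constant of $\nabla h_4$ on $\Delta$ therefore exceeds $1$, and Theorem 2.1 covers the customary step equal to its reciprocal.

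The set $\Omega$ is small. On a suitable box, one more variable makes most initial points slow.

**Theorem 2.2.** *With $m,n,N$ as in Theorem 2.1, there are a box in $\mathbb R^{n+1}$ and a convex quartic, both of binary length polynomial in $n$, with the following property. For all initial points outside a subset of relative volume at most $2^{-m}$, every $c>0$ and all $c_k\in[c,1]$, PMDC makes more than $N$ iterations.*

*Proof.* Add an unscaled variable $z$, and define the box coordinatewise by

$$0\le U\le\bar U,\quad 0\le X_j\le\bar Ue+1,\quad 0\le Q_\pm\le1,\quad 0\le Y_\pm\le\delta,\quad 0\le z\le1 .$$

Its projection to $\mathbb R^n$ lies in $\Delta'$. Put

$$\ell=U+\sum_{j=1}^M\rho^{2j}\langle e,X_j\rangle-\rho^{2M+2}(Q_++Q_-),\qquad \tilde h=h_4+\rho\big[\tfrac12(z+\delta^6\ell)^2-3z\big].$$

Then $\tilde h$ is convex, and $|\ell|\le R$ on $\Delta'$.

In the time $\tau$, the variable $z$ decreases at a rate between $1$ and $4$ until it reaches zero, where it stays. The new term adds $\delta^{-2}z+\rho\ell$ to the forces on $U$ and on the coordinates of the $X_j$. It subtracts the same quantity from the forces on the gates, and it leaves the forces on the registers unchanged. Apart from the term $\delta^{-2}z$, all these forces are at most $R^4$ in absolute value on the box.

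Suppose that initially $z\ge1/R$ and $\delta/R\le Y_\pm\le\delta(1-1/R)$. This excludes a relative volume of at most $5/R\le2^{-m}$.

While $z\ge1/(2R)$, the coordinates of $U$ and of the $X_j$ rise, and the gates fall, at a rate of at least $\delta^{-2}/(4R)$. Within time $5R^2\delta^2$ the former reach their upper bounds and the gates reach zero. This happens before $z$ falls to $1/(2R)$. All these coordinates then stay fixed as long as $z\ge R^4\delta^2$.

The remaining steps with $z>0$ take time at most $2R^4\delta^2$. They lower each coordinate of $U$ and of the $X_j$ by at most $2R^8\delta^2\le\delta/2$. By (2.5), they leave the gates at zero.

By (2.6), each register has so far lost at most $5R^2\delta^2$ and gained at most $16\delta^2$. Both amounts are less than $\delta/(2R)$. Hence $V\in\Omega$ when $z$ reaches zero.

From then on the added forces are at most $\rho R$ per coordinate, so (2.5) and (2.6) hold on $D$. Restart the time and apply Lemma 2.1 to the recursion (2.3). This recursion stays in the box while $\tau_k\le N$. Indeed, $U$ and the $X_j$ do not increase, and the gates are at most $1$. Each register gains at most $32(T+1)\delta^2<\delta/(2R)$ up to index $k_*$, and is at most $\delta/N$ afterwards. The recursion therefore coincides with PMDC, and (a) gives the result. ∎

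**Conclusion.** Finite convergence of PMDC on polytopes admits no bound below triply exponential for convex cubics or quartics, even on a simplex, and PMDC can be slower than DCA by that much. Our examples are degenerate and badly scaled, and they concern exact arithmetic. They do not contradict estimates of the time needed to obtain a small residual, since the residual is tiny during the long stay near the origin. We have not proved a matching upper bound in degrees three and four, and we do not know whether the bound of Proposition 2.2 is attained.

## References

[1] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, (Doubly) exponential lower bounds for follow the regularized leader in potential games, arXiv:2601.23248 (2026).

[2] E. Bach, Y. Disser, S. Huiberts and N. Mosis, An unconditional lower bound for the active-set method in convex quadratic maximization, arXiv preprint (2025).

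[3] J.V. Burke and J.J. Moré, Exposing constraints, *SIAM J. Optim.*, **4** (1994), 573-595.

[4] S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh, Gradient descent can take exponential time to escape saddle points, arXiv:1705.10412 (2017).

[5] P. Felzenszwalb and H. Lee, Projected subgradient ascent for convex maximization, arXiv:2511.00741 (2025).

[6] M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre, Generalized power method for sparse principal component analysis, *J. Mach. Learn. Res.*, **11** (2010), 517-553.

[7] A. Moudafi and P.-E. Maingé, On the convergence of an approximate proximal method for DC functions, *J. Comput. Math.*, **24**:4 (2006), 475-480.

[8] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM J. Optim.*, **34** (2024).

[9] D.T. Pham and E.B. Souad, Algorithms for solving a class of nonconvex optimization problems: Methods of subgradient, Fermat Days 85, Mathematics for Optimization, North-Holland (1986), 249-270.

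[10] J. Šíma and P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Computation*, **15** (2003), 693-733.

[11] J. Šíma and P. Orponen, Exponential transients in continuous-time Liapunov systems, *Theoret. Comput. Sci.*, **306** (2003), 353-372.

[12] W. Sun, R.J.B. Sampaio and M.A.B. Candido, Proximal point algorithm for minimization of DC function, *J. Comput. Math.*, **21**:4 (2003), 451-462.
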